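# CONVERGENCE OF THE MULTI-LEVEL HOPFIELD MODEL BY COUNTING CROSSINGS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A short proof is given of Fleisher's theorem that a symmetric network of multi-level neurons converges to a stable state. Along a closed trajectory a neuron crosses each gap between its levels equally often in both directions, and its input is larger on the way up than on the way down. Symmetry of the connections forces these inputs to cancel in total, so there is no closed trajectory. No decreasing energy function is constructed, and no separate argument is needed for ties or for jumps over several levels.

The same count is applied to neurons with continuous outputs.

## I. INTRODUCTION

A network can serve as an associative memory only if it comes to rest. Hopfield [1] showed that two state neurons with symmetric connections do so when updated one at a time. Fleisher [2] extended this to quantized neural networks (Q.N.N.), whose neurons apply an arbitrary increasing step function. That result, Theorem 3 of [2], is our main subject. We also treat its companion for continuous neural networks (C.N.N.), Theorem 2 of [2]. The capacity estimates of [2] are not considered.

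The usual proof has three parts. An energy is designed for the given neurons, in [2] by fitting a convex piecewise linear function to the thresholds. Each kind of move is then shown not to raise it. Finally, moves that leave it unchanged are dealt with, by shifting the thresholds or by a second monotone quantity. This last part is needed even for two state neurons, as in the recent formalization [3]. The proof below replaces all three parts by one count.

The closest earlier arguments are those of Goles and Olivos [4], Goles [5], and Poljak and Turzík [6], to whom we owe the idea of playing symmetry against monotonicity in a sum over a closed orbit. In [6] this is done through convexity and cyclic monotonicity. The inequality that our count yields for each neuron is a case of the rearrangement inequality [7], and slicing by levels is a standard way of proving such inequalities. The pairing of crossings in Section IV follows Doob's upcrossing argument [8]. Our contribution is only the direct proof assembled from these ideas. No result of these works is assumed.

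Section II describes the model and the one identity we need. Section III proves the main theorem, Section IV treats the C.N.N., and Section V is a discussion.

## II. THE HOPFIELD NEURAL NETWORK

There are $N$ neurons with outputs $\underline X=(X_1,\dots,X_N)$ and real connections satisfying $W_{ij}=W_{ji}$ and $W_{ii}=0$. At each step one neuron $k$ is selected and takes the new output

$$X_k^+=f_k(u_k),\qquad u_k=u_k(\underline X)=\sum_{j=1}^N W_{kj}X_j. \tag{1}$$

A state is *stable* if $X_i=f_i(u_i)$ for all $i$. The order of selection is *fair* if every neuron is selected infinitely often. It is *random* if, for some $p>0$, every neuron has probability at least $p$ of being selected at each step, given the past. A random order is fair with probability one.

Put $Q(\underline X)=\frac12\sum_{i,j}W_{ij}X_iX_j$. The terms containing $X_k$ add up to $u_kX_k$, and $u_k$ does not depend on $X_k$. So when a neuron with input $u$ moves from $a$ to $b$,

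$$\Delta Q=u\,(b-a). \tag{2}$$

This change can have either sign.

## III. THE Q.N.N.

**Theorem 1** (Theorem 3 of [2])

Let every $f_i$ be nondecreasing with finitely many values. From any initial state, and in any order of selection, the state changes only finitely often. If the order is fair, the final state is stable.

**Proof**

Let $Y_0<\dots<Y_n$ list the initial outputs and the values of all the $f_i$. Call the intervals $(Y_{l-1},Y_l)$ *gaps*.

Suppose that the network leaves a state and later returns to it. Add (2) over this round trip, splitting each move into the gaps it crosses:

$$0=\sum_{i=1}^N\sum_{l=1}^n (Y_l-Y_{l-1})\,(U_{il}-D_{il}). \tag{3}$$

Here $U_{il}$ is the sum of the inputs at the steps where neuron $i$ crosses gap $l$ upward, and $D_{il}$ is the corresponding sum for downward crossings.

These two sums have equally many terms, since the neuron ends where it began. Every term $u$ of $U_{il}$ exceeds every term $v$ of $D_{il}$, since

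$$f_i(u)\ge Y_l>Y_{l-1}\ge f_i(v).$$

Hence $U_{il}>D_{il}$ unless both sums are empty. Some gap is crossed, so the right side of (3) is positive, a contradiction.

Thus a state once left is never revisited. There are finitely many states, so the changes stop. In a fair order every neuron is selected after that and does not move, so the final state is stable. ∎

**Corollary** (Hopfield [1])

The two state network, with $f_i(u)=\operatorname{sgn}(u-t_i)$, reaches a stable state in every fair order.

## IV. THE C.N.N.

Continuous neurons need not stop after finitely many steps, so convergence is now asymptotic. Write $\underline X(T)$ for the state after $T$ steps.

**Theorem 2** (compare Theorem 2 of [2])

Let every $f_i$ be bounded, continuous and nondecreasing, and let the initial state be arbitrary.

(i) In any order of selection, $\underline X(T+1)-\underline X(T)\to0$.

(ii) In a random order, with probability one, the distance from $\underline X(T)$ to the set of stable states tends to zero. If that set is finite, $\underline X(T)$ converges to one of its points.

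**Proof**

(i) Choose $M$ so that all outputs and inputs lie in $[-M,M]$. Say that a move from $a$ to $b$ crosses the height $y$ upward if $a\le y<b$, and downward if $b\le y<a$. Let $U_i^T(y)$ and $D_i^T(y)$ be the sums of the inputs at the upward and downward crossings of $y$ by neuron $i$ during the first $T$ steps. Adding (2) gives

$$Q(\underline X(T))-Q(\underline X(0))=\sum_{i=1}^N\int_{-M}^{M}\big(U_i^T(y)-D_i^T(y)\big)\,dy. \tag{4}$$

For fixed $i$ and $y$, let $v_1,v_2,\dots$ be the inputs at the successive crossings. The directions alternate, and as before an upward input exceeds a downward one. Each completed pair $v_{2r-1},v_{2r}$ therefore contributes $|v_{2r}-v_{2r-1}|$ to the integrand. At most one crossing is left over, and it contributes at least $-M$. The left side of (4) is bounded in $T$, so monotone convergence gives, for each $i$,

$$\sum_r|v_{2r}-v_{2r-1}|<\infty\quad\text{for almost every } y. \tag{5}$$

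If (i) fails, some neuron $i$ has an infinite sequence of moves whose starting points tend to $\alpha$ and whose end points tend to $\beta\ne\alpha$. Choose $y$ strictly between $\alpha$ and $\beta$ for which (5) holds. All but finitely many of these moves cross $y$.

By (5) and uniform continuity on $[-M,M]$, we have $f_i(v_{2r})-f_i(v_{2r-1})\to0$. Since $y$ lies between these two outputs, the end points $f_i(v_m)$ of the crossings tend to $y$. But a subsequence of them tends to $\beta\neq y$, a contradiction.

(ii) If neuron $i$ is selected in state $\underline X$, it moves by $\rho_i(\underline X)=|f_i(u_i(\underline X))-X_i|$. Fix $i$ and a rational $\varepsilon>0$. From any given time on, the probability that $i$ is passed over on each of the next $m$ occasions with $\rho_i\ge\varepsilon$ is at most $(1-p)^m$. So, with probability one, infinitely many such occasions would produce infinitely many moves of size at least $\varepsilon$, which (i) forbids.

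Hence, with probability one, $\rho_i(\underline X(T))\to0$ for all $i$. By continuity every limit point of the trajectory is stable, and the trajectory is bounded, so it approaches the set of stable states. If that set is finite, the trajectory eventually stays in small, separated neighborhoods of its points. By (i) it eventually stops passing between them, and so it converges. ∎

Remarks:

(a) What the proof in [2] establishes for the C.N.N. is that a bounded energy does not increase. For strictly increasing $f_i$ this energy is $E=-Q+\sum_i\int^{X_i}f_i^{-1}(y)\,dy$. We did not need that fact, but it follows from (2): a move from $a$ to $b$ within the range of $f_k$ has

$$-\Delta E=\int_a^b\big(f_k^{-1}(b)-f_k^{-1}(y)\big)\,dy\ge0.$$

Rigorous convergence of the states was obtained by the energy method, under additional hypotheses, by Koiran [9]. When there are infinitely many stable states we do not claim a single limit, and the argument of [2] does not give one either.

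(b) Continuity is implicit in [2], and it cannot be dropped. Take $N=2$ and $W_{12}=1$. Give both neurons the bounded, strictly increasing rule equal to $\frac12\tanh u$ for $u>0$ and to $\frac12\tanh u-1$ for $u\le0$. From $(1,1)$ every fair trajectory tends to $(0,0)$, whereas both outputs of any stable state are at most $-1$.

## V. DISCUSSION

Both convergence theorems come from comparing the inputs at upward and downward crossings. We close with three comments.

(a) The proof of Theorem 1 uses only finite sums and never mentions a threshold. This is why ties need no attention. In [2], by contrast, a neuron whose input equals the threshold $t_l$ drops from $Y_l$ to $Y_{l-1}$ with $\Delta E=0$. The inequality $\Delta E\le0$ proved there must therefore be supplemented to exclude cycles.

(b) The hypotheses are somewhat weaker than those of [2]. Each quantized neuron may have its own levels and thresholds, and each threshold may be assigned to either adjacent level. A continuous rule may have flat parts.

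(c) Nonnegative self connections can be allowed. Then (2) becomes $\Delta Q=u(b-a)+\frac12W_{kk}(b-a)^2\ge u(b-a)$. The equalities in (3) and (4) become "$\ge$", which is all that the proofs use.

## LIST OF REFERENCES

[1] Hopfield J. J., "Neural networks and physical systems with emergent collective computational abilities", Proc. Nat. Acad. Sci. USA, Vol. 79 (1982), pp. 2554-2558.

[2] Fleisher M., "The Hopfield model with multi-level neurons", Neural Information Processing Systems, American Institute of Physics (1988), pp. 278-289.

[3] Cipollina M., Karatarakis M. and Wiedijk F., "Formalized Hopfield networks and Boltzmann machines", arXiv:2512.07766 (2025).

[4] Goles E. and Olivos J., "Comportement itératif des fonctions à multiseuil", Information and Control, Vol. 45 (1980), pp. 300-313.

[5] Goles E., "Fixed point behavior of threshold functions on a finite set", SIAM J. Algebraic Discrete Methods, Vol. 3 (1982), pp. 529-531.

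[6] Poljak S. and Turzík D., "On an application of convexity to discrete systems", Discrete Appl. Math., Vol. 13 (1986), pp. 27-32.

[7] Hardy G. H., Littlewood J. E. and Pólya G., "Inequalities", Cambridge University Press (1934), Chapter X.

[8] Doob J. L., "Stochastic Processes", Wiley (1953), Chapter VII.

[9] Koiran P., "Dynamics of discrete time, continuous state Hopfield networks", Neural Computation, Vol. 6 (1994), pp. 459-468.
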